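# A SHORT PROOF OF THE COMPACT REDUCTION THEOREM FOR MONOMIAL ASYMPTOTIC POLYNOMIALS IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^2$ be defined by polynomial inequalities $g_i\le s_i$, where $g_i(0)=0<s_i$. Suppose that the constraints are asymptotic with monomials on the two edges of the cone generated by their supports. Du Thi Thu Trang proved that, under a condition on local minima of the transformed constraints, a monomial mapping reduces the minimization of any polynomial bounded on $S$ to a problem on an explicit compact set. The cone need not be unimodular. We give a shorter, self-contained proof under the same hypotheses. A single limit along monomial curves determines both the closure of the image of the mapping and the supports of the bounded polynomials.

**Keywords:** polynomial optimization, semi-algebraic set, monomial mapping, bounded polynomial

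## 1. INTRODUCTION

Given $G=\{g_1,\dots,g_m\}\subset\mathbb R[x_1,x_2]$ and positive numbers $s_1,\dots,s_m$, we are concerned with the infimum of a polynomial $f$ on
$$S=[G\le s]:=\{x\in\mathbb R^2\mid g_1(x)\le s_1,\dots,g_m(x)\le s_m\}.$$
For compact feasible sets, such infima can be approximated by Lasserre's semidefinite programs [1], whose convergence rests on the theorems of Schmüdgen [2] and Putinar [3]. For unbounded sets, one can try to restore compactness by a monomial change of variables. Trang and Toan [4] did this for constraints asymptotic with monomials, when the cone $C(G)$ generated by their supports is unimodular. Trang [5, Theorem 3] removed unimodularity in two variables. Her result, stated with its hypotheses as Theorem 2 below, is the subject of this paper.

The proof in [5], which is the only one we know, has two independent parts. The first shows that the image of the monomial mapping $\Phi$ is dense in a binomial surface $\Omega$. It distinguishes four boundary cases and builds different curves for the two boundary lines, one involving fractional powers and a parity discussion. The second part, the description of the polynomials bounded on $S$, is imported from [4, Proposition 2.2].

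We obtain both parts from one formula, the limit (6) below. When a point $x$ is rescaled along the inner normal to an edge of $C(G)$, its image under $\Phi$ tends to a coordinate axis. For arbitrary $x$, these limits supply every point of $\Omega$ that $\Phi$ may miss. For small $x$, the curves eventually lie in $S$, which forces the support of a bounded polynomial into $C(G)$. No external result is needed.

The tools are classical. Limits of one-parameter subgroups are standard in toric geometry [6, Section 2.3], and Plaumann and Scheiderer use them to study bounded polynomials [7, Section 2]. Lemma 1 is a version of Netzer's observation on tentacles [8, proof of Theorem 5.4]. The first case in the proof of Lemma 2, and the outline of the passage from density to the theorem, come from [5]. Our contribution is the simplification obtained by using the same curves for both parts.

Section 2 contains the notation and one elementary lemma. Section 3 treats the one-dimensional cone briefly and then proves the main theorem.

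## 2. PRELIMINARY

Let $\mathbb N=\{0,1,2,\dots\}$ and $x^\nu=x_1^{\nu_1}x_2^{\nu_2}$. The support $\operatorname{supp}(f)$ is the set of exponents occurring in $f$. We write $C(a,b)$ for the convex cone generated by $a,b$, and $C(G)$ for the one generated by the supports of the $g_i$.

A vector $v\in\mathbb N^2$ is *primitive* if its coordinates are coprime. One of them is then odd, so
$$x\mapsto x^v\ \text{ maps }\mathbb R^2\text{ onto }\mathbb R.\tag{1}$$

We keep the standing assumption of [5] that $g_i(0)=0<s_i$ for all $i$. (It is misprinted there with $g_i(x)$ in place of $g_i(0)$; see Remark 2.) In particular, $S$ is a neighbourhood of $0$.

**Definition 1** (see [4, 5]). Let $U\subset\mathbb N^2\setminus\{0\}$ be finite. We call $G$ *$U$-asymptotic* if there are $\gamma,M>0$ such that $\gamma|x^\nu|\le\max_i g_i(x)$ whenever $\nu\in U$ and $\|x\|>M$.

In that case each $x^\nu$ with $\nu\in U$ is bounded on $S$: by $\max_i s_i/\gamma$ where $\|x\|>M$, and by continuity elsewhere.

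For $w\in\mathbb Z^2$ and $t>0$, put $t^wx:=(t^{w_1}x_1,t^{w_2}x_2)$. Then $(t^wx)^\nu=t^{\langle w,\nu\rangle}x^\nu$.

**Lemma 1** (cf. [8]). *Suppose that, for each $x$ in a neighbourhood $W$ of $0$, we have $t^wx\in S$ for all sufficiently small $t>0$. If a polynomial $f$ is bounded on $S$, then $\langle w,\nu\rangle\ge0$ for all $\nu\in\operatorname{supp}(f)$.*

*Proof.* Let $f_d$ be the sum of the terms of $f$ whose exponents satisfy $\langle w,\nu\rangle=d$. For $x\in W$, the Laurent polynomial $f(t^wx)=\sum_d f_d(x)t^d$ stays bounded as $t\to0^+$. Thus for $d<0$ the polynomial $f_d$ vanishes on $W$, and so it is zero. □

## 3. REDUCTION TO A COMPACT SET IN TWO VARIABLES

### 3.1. The cone $C(G)$ has dimension one

This case is not needed for the main theorem, but it takes only a few lines. Let $C(G)$ be the ray generated by a primitive vector $a$. Write $g_i(x)=\hat g_i(x^a)$ and $\hat S=\{u\in\mathbb R\mid\hat g_i(u)\le s_i\text{ for all }i\}$.

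**Theorem 1** (see [5, Theorem 2]). *Let $G$ be $\{k_1a\}$-asymptotic for a positive integer $k_1$. Then $\hat S$ is compact. Every polynomial $f$ bounded on $S$ has the form $\hat f(x^a)$ for a polynomial $\hat f$, and $\inf_Sf=\min_{\hat S}\hat f$.*

*Proof.* By (1), the closed set $\hat S$ is the image of $S$ under $x^a$. This monomial is bounded on $S$, so $\hat S$ is compact. For $w=\pm(-a_2,a_1)$ we have $g_i(t^wx)=g_i(x)$, so Lemma 1 applies with $W=S$ for both signs. Hence $\operatorname{supp}(f)\subset\mathbb Na$, and the assertions on $f$ follow. □

### 3.2. The cone $C(G)$ has dimension two

Let $C:=C(G)=C(a,b)$, where $a,b$ are primitive and $p:=\det[a\ b]>0$. As in [5], fix generators $a^1=a,\ a^2=c,\ a^3=b,\ a^4,\dots,a^k$ of the monoid $C\cap\mathbb N^2$ such that $\det[a\ c]=1$ and
$$a^i+q_{i1}a=q_{i2}c\quad(i\ge3),\qquad p_ja^j=p_{j1}a+p_{j2}b\quad(j\ne1,3),\tag{2}$$
where all coefficients are positive integers. Any such choice is allowed below.

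For completeness, here is one choice. Bézout's identity gives $c\in\mathbb Z^2$ with $\det[a\ c]=1$. After adding a multiple of $a$, we have $c=\alpha a+b/p$ with $0<\alpha\le1$. The monoid is generated by $a$, $b$ and the lattice points of the open parallelogram they span. Those points lying in $C(a,c)$ are $\mathbb N$-combinations of $a,c$, so we discard them and call the rest $a^4,\dots,a^k$. The first relations in (2) hold because $a^i\in C\setminus C(a,c)$ for $i\ge3$. The second hold because $a^j$ is interior to $C$ for $j\ne1,3$.

Define $\Phi(x)=(x^{a^1},\dots,x^{a^k})$, and let $\Omega\subset\mathbb R^k$ be the solution set of
$$u_iu_1^{q_{i1}}=u_2^{q_{i2}}\qquad(i\ge3),\tag{3}$$
$$u_j^{p_j}=u_1^{p_{j1}}u_3^{p_{j2}}\qquad(j\ne1,3).\tag{4}$$
By (2), the closed set $\Omega$ contains $\Phi(\mathbb R^2)$. Since the $a^j$ generate the monoid, every polynomial $f$ supported in $C$ equals $\hat f\circ\Phi$ for some polynomial $\hat f$. Choose such polynomials $\hat g_i$ for the constraints and put
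$$h(u)=\max_i\,(\hat g_i(u)-s_i),\qquad \hat S=\{u\in\mathbb R^k\mid h(u)\le0\}.$$
Then $S=\Phi^{-1}(\hat S)$, and $h(0)<0$ because $\hat g_i(0)=g_i(0)=0$.

We now derive the limit on which the proof rests. The inner normals to the edges of $C$ are $w_a=(-a_2,a_1)$ and $w_b=(b_2,-b_1)$. On $\alpha a+\beta b$ they take the values $p\beta$ and $p\alpha$, respectively, so
$$C=\{\nu\in\mathbb R^2\mid\langle w_a,\nu\rangle\ge0,\ \langle w_b,\nu\rangle\ge0\}.\tag{5}$$
Let $e_a$ and $e_b$ be the first and third unit vectors of $\mathbb R^k$. For $v\in\{a,b\}$, the number $\langle w_v,a^j\rangle$ is zero if $a^j=v$, and is positive otherwise by (2). Therefore
$$\boxed{\ \lim_{t\to0^+}\Phi(t^{w_v}x)=x^v\,e_v\qquad(x\in\mathbb R^2,\ v\in\{a,b\}).\ }\tag{6}$$

**Lemma 2.** *The set $\Phi(\mathbb R^2)$ is dense in $\Omega$.*

*Proof.* Let $u\in\Omega$.

If $u_1u_2\ne0$, put $x=(u_1^{c_2}u_2^{-a_2},\,u_1^{-c_1}u_2^{a_1})$. Since $\det[a\ c]=1$, the points $\Phi(x)$ and $u$ have the same first two coordinates. Hence they are equal, by (3).

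If $u_1u_2=0$, then (4) gives first $u_1u_3=0$ and then $u_j=0$ for all $j\ne1,3$. So $u$ is a multiple of $e_a$ or $e_b$. By (1), it is one of the limits (6). □

**Theorem 2** (see [5, Theorem 3]). *In the setting of this subsection, let $G$ be $\{k_1a,k_2b\}$-asymptotic for positive integers $k_1,k_2$. Suppose that $0$ is not a local minimal value of $h$ on $\Omega$. Then:*

*(i) $\hat S\cap\Omega=\overline{\Phi(S)}$.*

*(ii) $\hat S\cap\Omega$ is compact.*

*(iii) Every polynomial $f$ bounded on $S$ equals $\hat f\circ\Phi$ for some polynomial $\hat f$, and*
$$\inf_Sf=\inf_{\hat S\cap\Omega}\hat f=\hat f(u_*)\quad\text{for some }u_*\in\hat S\cap\Omega.$$

*Proof.* (i) The set $\hat S\cap\Omega$ is closed and contains $\Phi(S)$. Conversely, let $V$ be an open neighbourhood of a point $u\in\hat S\cap\Omega$. The open set $V\cap\{h<0\}$ meets $\Omega$: it contains $u$ if $h(u)<0$, and the hypothesis on local minima applies if $h(u)=0$. By Lemma 2 it contains a point $\Phi(x)$, and then $x\in S$.

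(ii) By the asymptotic hypothesis, the coordinates $u_1=x^a$ and $u_3=x^b$ are bounded on $\Phi(S)$. By (4), so are the others. Now apply (i).

(iii) Let $v\in\{a,b\}$. Since $h(0)<0$, we have $h(x^ve_v)<0$ for all $x$ near $0$. For each such $x$, the limit (6) shows that $t^{w_v}x\in S$ for all small $t>0$. Lemma 1 and (5) now give $\operatorname{supp}(f)\subset C$, so $f=\hat f\circ\Phi$. Finally, $\inf_Sf=\inf_{\Phi(S)}\hat f$. By (i), (ii) and continuity, this is the minimum of $\hat f$ on the nonempty compact set $\hat S\cap\Omega$. □

**Remark 1.** The proof uses less than is assumed. The asymptotic hypothesis serves only to bound $x^a$ and $x^b$ on $S$. The hypothesis on local minima is needed only on the two lines $\mathbb Re_a$ and $\mathbb Re_b$, since the proof of Lemma 2 shows that every other point of $\hat S\cap\Omega$ already lies in $\Phi(S)$.

**Remark 2.** The standing assumption $g_i(0)=0$ cannot simply be omitted. The single constraint $(x_1-2)^2+x_1^2x_2^4\le1$ satisfies all the other hypotheses, with $a=(1,0)$ and $b=(1,2)$. It defines a compact set, so $x_2$ is bounded on $S$, although $(0,1)\notin C$.

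**Example 1.** Consider $f=x_1^2x_2^2+x_1^2x_2^3$ on $S=\{x_1^2\le1,\ x_1^4x_2^6\le1\}$. Here $a=(1,0)$, $c=(1,1)$, $b=(2,3)$ and $p=3$, and $G$ is $\{2a,2b\}$-asymptotic. We have
$$\Phi(x)=(x_1,\,x_1x_2,\,x_1^2x_2^3),\qquad\Omega=\{u_2^3=u_1u_3\},\qquad h=\max(u_1^2,u_3^2)-1.$$
Since $\Omega$ is a continuous graph over the $(u_1,u_3)$-plane, $0$ is not a local minimal value of $h$ on $\Omega$.

On $\hat S\cap\Omega$, the polynomial $\hat f=u_2^2+u_3$ has minimum $-1$, attained only at $(0,0,-1)$. This point is not in $\Phi(\mathbb R^2)$, so $\inf_Sf=-1$ is not attained. The curve in (6) with $v=b$ and $x=(1,-1)$ is $(t^3,-t^{-2})$. It lies in $S$ for $0<t\le1$, and along it $f=t^2-1\to-1$.

## 4. CONCLUSION

We have reproved the main theorem of [5] under its original hypotheses. The limit (6) treats both edges of the cone in the same way. It replaces the four boundary cases of [5, Lemma 3] and, together with Lemma 1, the appeal to [4, Proposition 2.2]. The resulting proof needs only continuity, elementary lattice arithmetic, and the fact that a Laurent polynomial bounded near $0$ has no negative powers.
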